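# Bounding hidden population size from a single respondent-driven sampling survey when recruitment behaviour is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of a hidden population size $N$ from one respondent-driven sample of size $n$ rely on a model of how coupons are passed and accepted. This paper asks what can be learned without such a model. The network is a configuration graph with an unknown degree distribution of full support on $\{1,\dots,D\}$, and degrees are reported accurately. Recruitment may depend in any way on the ties of coupon holders, but not on other ties. We construct a confidence set for $N$ with finite-sample coverage under every such behaviour. We prove that it is asymptotically sharp at stationary surveys with vanishing sampling fraction in which recruiters act in turn and the coupon limit does not bind. In such a survey, let each offer succeed independently with probability $q$, and let $n=N^\gamma$ with $\frac{2b-2}{2b-1}<\gamma<\frac{2b}{2b+1}$ and $2\le b\le D$. The identification region is then $[K_bN,\,N/q]$, where $K_b$ is the survival probability of a branching process with $\mathrm{Binomial}(b,q)$ offspring. One additional yes/no question makes $N$ consistently estimable under every behaviour in the class when $N^{2/3}\ll n\ll N$.

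*Keywords:* configuration model; coupon distribution; identification bounds; non-response; respondent-driven sampling; social reinforcement.

## 1 Introduction

*Respondent-driven sampling* (RDS) reaches a population that has no sampling frame by letting participants recruit their contacts with *coupons* (Heckathorn, 1997). The investigator records who recruited whom, in what order, and the number of contacts, or *degree*, of each participant. The investigator does not control which contacts are approached or which of them agree. Public health agencies nevertheless use these surveys to estimate the size $N$ of the population.

Methods based on one survey look for signs that the population is being used up. Handcock, Gile and Mar (2014) treat RDS as successive sampling and read $N$ from the decline in degrees. Berchenko, Rosenblatt and Frost (2017) model the recruitment times. Crawford, Wu and Heimer (2018) observe that, on an Erdős–Rényi graph, the number $Y_i$ of unrecruited neighbours of the $i$th participant is $\mathrm{Binomial}(N-i,\rho)$. This holds for any recruitment rule that depends only on ties to recruiters. As $Y_i$ is unobserved, they add a model for waiting times. Khan et al. (2018) collect anonymized identifiers of contacts.

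Yauck et al. (2024) recover a censored version of $Y_i$ by assuming that every coupon that can be handed out is handed out and redeemed. They find that this fails in their Montréal survey, where their estimate is about a ninth of the lower of two external figures. For such cases they report the range of their estimator over completions of the data, without a coverage guarantee. Their work raises a basic question: if nothing is assumed about how coupons are distributed and accepted, which population sizes can one survey rule out?

We study this question on configuration graphs with an unknown bounded degree distribution of full support. We keep only the assumption that recruitment depends on the network through the ties of coupon holders. There are three results.

1. An explicit family of inequalities gives a confidence set for $N$ with finite-sample coverage under every such behaviour (Theorem 1).
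2. At stationary surveys in which recruiters act in turn and $n=o(N)$, we find the sizes that this set excludes. When the coupon limit does not bind, every size that satisfies the resulting constraints strictly can produce data that are indistinguishable in total variation (Theorem 2). The region shrinks in steps at $n=N^{2/3},N^{4/5},N^{6/7},\dots$
3. If each recruit of degree two says whether their other contact has received coupons, $N$ is consistently estimable under every such behaviour for $N^{2/3}\ll n\ll N$ (Theorem 3).

The second result has an unexpected consequence. Suppose that offers succeed independently with probability $q$, that $1/q$ is not an integer, and that $r=\lfloor 1/q\rfloor$. An upper bound of order $N$ is available once $n\gg N^{2/3}$. A lower bound of order $N$ is impossible when $n\ll N^{2r/(2r+1)}$, because a slight tendency to join after hearing from several friends hides all depletion. In capture–recapture with unknown heterogeneity the situation is reversed, and only lower bounds exist (Link, 2003; Mao and Lindsay, 2007).

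The scale $N^{2/3}$ is known from fully specified epidemic models (Barbour and Utev, 2004; Baek et al., 2021). Partial identification has been studied for homophily in RDS (Crawford, Aronow, Zeng and Li, 2018) and for population size from several lists (Sun et al., 2020). Tomas and Gile (2011) study the effect of non-response on RDS prevalence estimates by simulation. We know of no earlier confidence set or sharp region for $N$ under unknown recruitment behaviour. Our proofs use the exponential clocks of Janson and Luczak (2009) and a switching argument in the style of McKay and Wormald (1990).

Section 2 describes the design, and Section 3 constructs the confidence set. Section 4 derives the identification region. Section 5 treats point estimation, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Sampling design

The population is $\{1,\dots,N\}$. Unit $w$ has $d_w$ labelled *half-edges*, and a tie is a pair of half-edges. Loops and multiple ties are allowed. A survey with $s$ seeds, coupon limit $C$ and target size $n\le N$ runs as follows.

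- **Step 1.** The seeds are enrolled.
- **Step 2.** One of two events occurs. Either a participant is *activated*, meaning that their coupons become valid, or an activated participant with fewer than $C$ recruits enrols an unenrolled neighbour along one of their ties.
- **Step 3.** Step 2 is repeated until $n$ units are enrolled, in which case the survey is *complete*, or until recruitment stops.

Participants report their degrees on enrolment. Activating everyone on enrolment is a special case.

**Definition 1 (Exposure).** A tie is *exposed* once one of its ends is activated. For an unenrolled unit $w$, $B_w$ is the number of its exposed ties. For a recruit $i$, $B_i\ge1$ is this number at enrolment. The *history* consists of the past events, the participants' degrees, and the exposed ties with the identities of their ends. Half-edge labels are recorded only at enrolled ends.

**Definition 2 (Volume).** The *outgoing* half-edges of a participant are all those other than the one along which they were recruited. The *volume* $v_i$ of recruit $i$ is the number of outgoing half-edges of participants activated before $i$ enrolled.

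The observed data are the order of events, the recruitment forest and the degrees, with participants identified only by order of entry. Thus $v_i$ is observed and $B_i$ is not.

## 3 Methodology

### 3.1 Model assumptions

Fix $D\ge2$ and $\eta>0$. Let $\mathcal P$ be the set of distributions $p$ on $\{1,\dots,D\}$ with every $p_d\ge\eta$. Write

$$g(z)=\sum_dp_dz^d,\qquad \mu=g'(1),\qquad \nu_d=dp_d/\mu,\qquad \kappa=\sum_d(d-1)\nu_d .$$

**Assumption 1 (Random graph model).** The degrees are independent with an unknown law $p\in\mathcal P$, conditioned on having an even sum. Half-edges are paired uniformly at random. Seeds are chosen independently of the graph.

**Assumption 2 (Recruitment uses exposed ties only).** Each event in Step 2, and the decision to stop, is a function of the history and of auxiliary random variables independent of the graph.

We call any rule satisfying Assumption 2 a *behaviour*. This assumption is the counterpart of Assumption 3 in Crawford, Wu and Heimer (2018) and in Yauck et al. (2024). It allows withheld coupons, refusals, units who never participate, peer pressure, coordination among recruiters and arbitrary changes over time. It excludes selection on the degree of a person who has not yet enrolled.

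### 3.2 The degree of an unenrolled unit

The graph can be generated as it is exposed. We treat the outgoing half-edges of activated participants one at a time, and call each treatment a *step*. If the half-edge is already paired, the step is *void*. Otherwise all other free half-edges ring at rate one, and the first to ring becomes its partner. We say that the owner of the partner is *hit*.

Let $\tau$ be the total waiting time so far, and let $z=e^{-\tau}$. Let $\mathcal F$ be the filtration generated by the history, the auxiliary variables and this clock. Write $(d)_B=d(d-1)\cdots(d-B+1)$.

**Proposition 1 (A law free of behaviour).** *Omit the parity condition in Assumption 1. Under Assumption 2, the degrees of unenrolled units are independent given $\mathcal F$, and*

$$\mathbb P[d_w=d\mid\mathcal F]=p_d\,\Psi_d(B_w,z),\qquad \Psi_d(B,z)=\frac{(d)_B\,z^{d-B}}{g^{(B)}(z)}.\tag{1}$$

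This plays the role of the binomial law of $Y_i$. Differentiating $(z-\zeta)^j$ $B$ times in $z$ gives

$$\sum_{d=0}^j\binom jd(-\zeta)^{j-d}\,\Psi_d(B,z)=\frac{(j)_B\,(z-\zeta)^{j-B}}{g^{(B)}(z)}\ \ge 0\qquad\text{for }z\ge\zeta.\tag{2}$$

The sign in (2) does not depend on $B$. Hence it holds whichever units are recruited.

### 3.3 Inferential procedure for $N$

For a window $I=(v',v]$, let $X_d(I)$ be the number of non-seed participants with degree $d$ and $v_i\in I$. For a candidate pair $(N',p')$, where $p'$ has mean $\mu'$, and for a constant $c$, put

$$\bar x(v)=\frac{v+c\sqrt n}{N'\mu'-c\sqrt{N'}-2v},\qquad H_j(I)=\sum_{d=1}^j\binom jd\{\bar x(v)-1\}^{j-d}\,\frac{X_d(I)}{p'_d}.$$

Call $v$ *admissible* if $0<\bar x(v)\le1/2$.

**Definition 3 (Confidence set).** $\widehat{\mathcal N}$ is the set of integers $N'$, at least the number enrolled, for which some $p'\in\mathcal P$ satisfies

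$$-c\sqrt n\ \le\ H_j(I)\ \le\ N'\,\bar x(v)^j+c\sqrt n\tag{3}$$

for all $1\le j\le D$ and all $0\le v'\le v\le Dn$ with $v$ admissible.

The left inequality rejects populations too large to produce the observed decline in degrees. The right inequality rejects populations too small to supply the observed recruits.

**Theorem 1 (Coverage under every behaviour).** *For $\alpha\in(0,1)$ there is a constant $c=c(\alpha,D,\eta)$ such that, under Assumptions 1 and 2,*

$$\mathbb P[N\in\widehat{\mathcal N}]\ge1-\alpha$$

*for all $N\ge n\ge s\ge 1$, all $C$, all $p\in\mathcal P$ and all behaviours.*

## 4 Violations of the coupon distribution policy

We now generate the data from a stable recruitment process with failed offers. The analyst does not know this and must allow for every behaviour.

### 4.1 Stationary surveys

**Definition 4 (Stationary survey).** Fix $a_1,\dots,a_D\in(0,1)$. Participants are activated in order of enrolment, each when the previous one has finished their *turn*. In a turn, the participant goes through their outgoing half-edges in label order. Suppose that a half-edge leads to an unenrolled unit and is the $j$th treated half-edge to do so. If the recruiter has fewer than $C$ recruits, the unit then enrols with probability $a_j$.

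Constant $a_j$ gives independent refusals. Increasing $a_j$ describes social reinforcement, and decreasing $a_j$ describes unequal willingness. Define

$$u_d=\sum_{i=0}^{d-2}\mathbb P[\mathrm{Binomial}(i,a_1)<C],\qquad \theta=\frac1\kappa\sum_d\nu_du_d,$$

$$S_j=\prod_{i\le j}(1-\theta a_i),\qquad t_j=\theta a_jS_{j-1}.$$

Here $\theta$ is the limiting fraction of steps at which a coupon is available, and $t_j$ is the limiting probability of joining at the $j$th exposure. The coupon limit *does not bind* if $C\ge D-1$, and then $\theta=1$.

The mean number of recruits per participant tends to $t_1\kappa$. If it exceeds one, the survey is complete with probability bounded away from zero, by the usual branching approximation (see Malmros, Liljeros and Britton, 2016). Our proofs do not use this fact.

### 4.2 Derivation of the identification region for $N$

Let $\Delta$ be the forward difference operator, so that $\Delta t_j=t_{j+1}-t_j$. For $K\ge0$ define

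$$t_j(K)=(1+K\Delta)^{j-1}t_1=\sum_{i=1}^j\binom{j-1}{i-1}K^{i-1}(1-K)^{j-i}\,t_i .$$

This is the classical binomial thinning transform, extended to $K>1$. It gives the joining probabilities that a population $K$ times as large would need in order to look the same. For $1\le b\le D$, let

$$R_b=\Big\{K\ge 0:\ 0\le t_j(K)\le1-\sum_{i<j}t_i(K)\ \text{ for all }j\le b\Big\},$$

$$R_b^\circ=\Big\{K\ge0:\ 0<t_j(K)<\theta\Big(1-\sum_{i<j}t_i(K)\Big)\ \text{ for all }j\le b\Big\}.$$

We add the point $\infty$ to $R_b$ exactly when $t_1=\dots=t_b$. For $\theta=1$ and finite $K$, the two definitions differ only in the strictness of the inequalities.

**Theorem 2 (The identification region).** *Let the data come from a stationary survey under Assumption 1, with $p,a,s,C$ fixed. Let $N\to\infty$ with $N^\delta\le n=o(N)$ for some $\delta>0$, and fix $1\le b\le D$.*

*(i) (Exclusion.) Let $\mathcal M_N$ be sets of candidate sizes. Suppose that $N'/N$, for $N'\in\mathcal M_N$, stays in a closed subset of $[0,\infty]$ disjoint from $R_b$. Suppose also that, uniformly over $\mathcal M_N$,*

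$$n^{2b-1}/\min(N,N')^{2b-2}\to\infty.$$

*Then $\mathbb P[\text{the survey is complete and }\widehat{\mathcal N}\cap\mathcal M_N\ne\emptyset]\to0$.*

*(ii) (Indistinguishability.) Let $N'/N\to K\in R_b^\circ$ and $n=o(N')$. Suppose that $b=D$ or that*

$$n^{2b+1}/N'^{\,2b}\to0.$$

*Then a population of size $N'$, with the same $p$, $s$ and $C$, has a behaviour under which the law of the observed data is within $o(1)$ of the true law in total variation.*

By (ii), any confidence set with the coverage of Theorem 1 contains $N'$ with probability at least $1-\alpha-o(1)$.

Suppose that $n=N^\gamma$ with $\frac{2b-2}{2b-1}<\gamma<\frac{2b}{2b+1}$. Then both parts apply with the same $b$ to all sizes of order $N$. In this sense $R_b$ is the identification region for $N'/N$ when $\theta=1$, and $\widehat{\mathcal N}$ attains it without knowledge of $b$. The behaviour constructed in (ii) is asymptotically stationary, so the ambiguity does not come from erratic recruitment.

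### 4.3 Independent refusals

**Corollary 1 (Explicit bounds).** *Let $a_j=q$ for all $j$, let $\bar q=\theta q$, and let $2\le b\le D$. Let $K_b$ be the survival probability of a Galton–Watson process with $\mathrm{Binomial}(b,\bar q)$ offspring. Then*

$$R_b=[K_b,\ 1/\bar q].$$

*If $\theta=1$, then $R_b^\circ\supset(K_b,1/q)$. For any coupon limit, $R^\circ_b\supset[1,1/\bar q)$, and $R_b^\circ\supset[0,1/\bar q)$ if $q+(b-1)\bar q<1$.*

The upper endpoint is therefore sharp for every coupon limit. Table 1 gives an example.

**Table 1.** Identification region for $N'/N$ when $q=0.4$, $\theta=1$, $D\ge6$ and $n=N^\gamma$.

| $\gamma$ | $(0,\frac23)$ | $(\frac23,\frac45)$ | $(\frac45,\frac67)$ | $(\frac67,\frac89)$ | $(\frac89,\frac{10}{11})$ |
|---|---|---|---|---|---|
| Region | $[0,\infty)$ | $[0,\,2.5]$ | $[0.44,\,2.5]$ | $[0.77,\,2.5]$ | $[0.89,\,2.5]$ |

Both ends have a simple meaning when $\theta=1$. A population $K>1$ times as large looks the same if a fraction $1-1/K$ never participates and the rest accept with probability $qK$. A much smaller population looks the same if the $j$th offer is accepted with probability $q/\{1-(j-1)q\}$. This is possible only for $j\le1/q$. The disguise therefore fails once the survey is large enough to detect the effect of units exposed more than $1/q$ times.

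**Corollary 2 (The best lower bound).** *In the setting of Theorem 2, let $a_j=q$, $\theta=1$ and $q\kappa>1$, with $1/q$ not an integer. Put $r=\lfloor1/q\rfloor$ and $n_*=n^{1+1/(2r)}$, and suppose that $N/n_*\to\infty$.*

*For any sequence $N_1=o(n_*)$, the probability that the survey is complete and $\widehat{\mathcal N}$ contains some $N'\le N_1$ tends to zero. Every sequence with $n_*\ll N'\ll N$ is indistinguishable from $N$ in the sense of Theorem 2(ii).*

For instance, take $q$ just below $1/16$. This is roughly the number of recruits per outgoing tie in the Estonian survey analysed by Yauck et al. (2024). The best valid lower bound then has order $n^{33/32}$, however much larger the population is within the range of Theorem 2.

**Remark 1.** Suppose that recruitment is as in Corollary 1, with $\bar q\kappa>1$, but that everyone is activated on enrolment, so that turns are not recorded. If $N^{2/3}\ll n\ll N$, then $\max\widehat{\mathcal N}\le(\kappa+o_P(1))N$ on complete surveys. We do not claim that this constant is sharp.

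## 5 Point estimation with one additional question

Suppose that each recruit of degree two reports whether $B_i=1$, that is, whether their second tie is still unexposed. Let $\mathcal E$ be the first $\lfloor n/(8D)\rfloor$ non-seed participants, and let $\mathcal L$ be the last $\lfloor n/2\rfloor$ participants. For each block $\mathcal B$, let $\bar v_{\mathcal B}$ be the mean of its volumes and put

$$T_{\mathcal B}=\frac{\#\{i\in\mathcal B:\ d_i=2,\ B_i=1\}}{\#\{i\in\mathcal B:\ d_i=1\}}.$$

With $\hat\mu$ the harmonic mean of the non-seed degrees, define

$$\hat N=\frac{\bar v_{\mathcal L}-\bar v_{\mathcal E}}{\hat\mu\,\log(T_{\mathcal E}/T_{\mathcal L})}.$$

**Theorem 3 (Consistency under every behaviour).** *Let Assumptions 1 and 2 hold with $p$ and $s$ fixed, and let $N^{2/3}\ll n\ll N$. For every $\epsilon>0$, uniformly over behaviours,*

$$\mathbb P\big[\text{the survey is complete and }|\hat N/N-1|>\epsilon\big]\to0 .$$

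The estimator counts the whole population, including units who would never participate.

When activation is immediate, a recruit of degree two has $Y_i=2-B_i$. Under the coupon distribution policy of Yauck et al. (2024), the number of coupons handed out therefore answers the question. If that number is recorded, their distribution policy gives consistency here without their acceptance policy and without a parametric degree law.

## 6 Discussion

A single survey bounds $N$ even when the behaviour of participants is unknown. With independent refusals, the informative side is the upper one. Any stronger conclusion, such as a point estimate from the standard data, must come from assumptions about behaviour that those data cannot check. Theorem 3 shows that a little information about contacts can replace such assumptions.

The results have several limits.

- Assumption 1 excludes homophily and clustering. It also requires bounded degrees, so the Erdős–Rényi graph is not itself covered.
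- Degrees must be reported accurately and must not drive recruitment directly.
- Coverage holds for all behaviours, but sharpness is proved only for stationary surveys with $n=o(N)$, away from the critical sample sizes.
- When the coupon limit binds and $q+(b-1)\bar q\ge1$, we have not determined the exact lower endpoint in general.
- The constant $c$ from our proof is conservative. We have not calibrated it or studied the computation of $\widehat{\mathcal N}$.

## Appendix A. Proofs of Proposition 1 and Theorem 1

**Parity.** All proofs use independent degrees, without conditioning on the parity of $M=\sum_wd_w$. If $M$ is odd, the last half-edge stays unpaired, and no step that we use reaches it. Since $\mathbb P[M\text{ even}]=\{1+g(-1)^N\}/2\ge\eta$, conditioning multiplies error probabilities by at most $1/\eta$.

Theorem 2(ii) needs slightly more. When $n=o(N)$, more than $N/2$ units are never hit, and $z\ge1/2$ with probability tending to one by Lemma 1 below. By (1), these units then independently take each parity with probability bounded below. So $\mathbb P[M\text{ even}\mid\mathcal F]=1/2+o(1)$ at the end of the survey. Conditioning therefore changes the law of the data by $o(1)$ in total variation.

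**Proof of Proposition 1.** Consider the likelihood of the trajectory as a function of the degrees of the currently unenrolled units.

During the $i$th pairing the total ringing rate is $M-2i+1$. The waiting times thus contribute $e^{-M\tau}$, up to a factor free of these degrees. A hit on an unenrolled unit $w$ that has been hit $B$ times before contributes $d_w-B$, because its half-edge label is not recorded. By Assumption 2, no other factor involves these degrees.

The likelihood is therefore proportional to $\prod_w(d_w)_{B_w}z^{d_w}$, and Bayes' rule gives (1). The argument also applies when steps and enrolments are interleaved, with $B_w$ counting the hits so far. ∎

**Proof of Theorem 1.** We use two families of martingales. For $d\ge1$, let $L_d$ be the running sum, over non-seed participants, of

$$\mathbb 1\{d_i=d\}/p_d-\Psi_d(B_i,z_i),$$

where $z_i$ is the value of $z$ when $i$ enrols. By (1) this is a martingale with at most $n$ increments, each bounded by $1/\eta$.

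Next, summing over non-seed units, put

$$U_d=\sum_w\mathbb P[d_w=d\mid\mathcal F]/p_d\quad(d\ge1),\qquad U_0=\#\{w:\ w\text{ has not been hit}\}/g(z).$$

Run the process in continuous time, with the clock paused during enrolments. Each $U_d$ with $d\ge1$ is a martingale. So is $U_0$, stopped when $z=1/2$. Indeed, an unhit unit is hit at rate $zg'(z)/g(z)$, which is also the logarithmic growth rate of $1/g(z)$.

All the $U_d$ start at $N-s$ and have finite variation. By (1), they jump only at the at most $(D+1)n$ pairings and enrolments, and each jump is at most $2/\eta$. Their expected quadratic variations are therefore at most $4(D+1)n/\eta^2$.

Multiplying the waiting times by their rates gives independent standard exponentials. Let $\Gamma_k$ be their partial sums. By the inequalities of Chebyshev and Doob, there is $c_0=c_0(\alpha,D,\eta)$ such that, with probability at least $1-\alpha\eta$,

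$$M\ge N\mu-c_0\sqrt N,\qquad \max_{k\le Dn}(\Gamma_k-k)\le c_0\sqrt n,$$

$$\sup|L_d|\le c_0\sqrt n,\qquad \sup_{z\ge1/2}|U_d-(N-s)|\le c_0\sqrt n\qquad\text{for all }d.$$

Take $c=2^{D+2}c_0$ and $(N',p')=(N,p)$. Fix an admissible $v$, and put $\zeta=1-\bar x(v)$. While the volume is at most $v$, at most $v$ pairings have occurred, each at rate at least $M-2v$. Hence $\tau\le\bar x(v)$ and $z\ge\zeta\ge1/2$.

Recruits have $B_i\ge1$, so $\Psi_0(B_i,z_i)=0$. By (2) and the bound on $L_d$, every window $I\subset(0,v]$ satisfies, with this value of $\zeta$,

$$\sum_{d=1}^j\binom jd(-\zeta)^{j-d}\frac{X_d(I)}{p_d}\ge-2^{D+1}c_0\sqrt n.\tag{4}$$

This proves the left side of (3).

For the right side, consider the moment just after the last enrolment with $v_i\le v$. The sum $\sum_{d=0}^j\binom jd(-\zeta)^{j-d}U_d$ equals $H_j((0,v])$ plus one term of the form (2) for each unenrolled unit. These terms are nonnegative, so

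$$H_j((0,v])\le N(1-\zeta)^j+2^Dc_0\sqrt n.$$

Subtracting (4) for the window $(0,v']$ gives the right side of (3). ∎

## Appendix B. The predictive law of the next recruit

Throughout this appendix $n=o(N)$, and $k\le Dn$ indexes the steps that take place. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-A})$ for every $A$. The bounds $o(\cdot)$ and $O(\cdot)$ are deterministic and uniform in $k$.

We use the following consequence of Markov's inequality and a union bound. If $\Omega$ holds w.o.p., then for any $\sigma$-fields $\mathcal H_k$ and any $A$, w.o.p. $\mathbb P[\Omega^c\mid\mathcal H_k]\le N^{-A}$ for all $k$. Bounds that hold w.o.p. therefore pass to conditional expectations of bounded variables, with error $O(N^{-A})$.

Put

$$x_k=k/(N\mu),\qquad e_l=e_l(k)=x_k^l+N^{-1/2}.$$

Then $e_le_m=O(e_{l+m})$. Also $\sqrt k\log N=o(Ne_l)$ for each fixed $l$, as one sees by treating $k\le N/\log^3N$ and $k>N/\log^3N$ separately. From now on $z_k$ denotes the value of $z$ after step $k$.

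**Lemma 1.** *Call a hit a repeat if it falls on a seed or on a unit hit before. Under any behaviour, w.o.p., the numbers of repeats and of void steps among the first $k$ steps are $o(k)+O(\sqrt k\log N)$, and $1-z_k=x_k+o(e_1)$.*

*Proof.* Given the degrees and the past, step $k$ is a repeat with probability at most $D(k+s)/(N-2k)=o(1)$. Azuma's inequality bounds the number of repeats.

A void step treats a half-edge on which its owner was hit. Unless the owner is a seed, the owner was also hit on the half-edge of recruitment. So there are at most as many void steps as repeats.

Finally, $\tau$ is a sum of standard exponentials divided by the rates $M-2i+1$, with one term for each non-void step. W.o.p. $M=N\mu(1+o(1))$, and Bernstein's inequality for the exponentials gives the last claim. ∎

Now consider *sequential rules*. Each recruiter's half-edges are paired one at a time, with each enrolment made immediately after its step. This interleaving does not change the law of the data.

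Let $\xi_k=d$ if step $k$ enrols a recruit of degree $d$, and let $\xi_k=0$ otherwise. Let $\mathcal G_k$ be generated by the seed degrees and $\xi_1,\dots,\xi_k$. A sequential rule follows Definition 4, with $a_j$ replaced at step $k$ by a $\mathcal G_{k-1}$-measurable probability $\beta_j(k)\in[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$ is fixed. Every such rule is a behaviour. We run it for $Dn$ steps or until no outgoing half-edge remains. The observed data are then a function of the seed degrees and $\xi$.

Let $\chi_k$ indicate that the recruiter at step $k$ has a coupon left. It is $\mathcal G_{k-1}$-measurable. Let $I_j(k)$ indicate that step $k$ is the $j$th hit on an unenrolled unit. By (1),

$$\mathbb P[\xi_k=d\mid\mathcal G_{k-1}]=\chi_k\nu_d\,w_k(d),\qquad w_k(d)=\mu\sum_j\beta_j(k)\,\mathbb E\Big[I_j(k)\frac{(d-1)_{j-1}z_k^{d-j}}{g^{(j)}(z_k)}\,\Big|\,\mathcal G_{k-1}\Big].$$

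Taking differences in $d$, as in (2), gives for $0\le l<D$

$$\Delta^lw_k(1)=\sum_{j=1}^{l+1}\beta_j(k)A_{lj}(k),\qquad A_{lj}(k)=\mu\,(l)_{j-1}\,\mathbb E\Big[I_j(k)\frac{(z_k-1)^{l+1-j}}{g^{(j)}(z_k)}\,\Big|\,\mathcal G_{k-1}\Big].\tag{5}$$

The integrands are bounded, since $g^{(j)}\ge\eta$ for $1\le j\le D$. The coefficients $A_{lj}(k)$ depend on the rule only through the steps before $k$.

**Lemma 2.** *Let $0\le l<D$. Suppose that w.o.p. $\beta_j(k)=a_j+o(1)$ for all $k$ and all $j\le l$. Then w.o.p., for all $k$ and all $j\le l+1$,*

$$A_{lj}(k)=\binom l{j-1}(-1)^{l+1-j}S_{j-1}\,x_k^l+o(e_l).\tag{6}$$

*If $l\ge1$, then also w.o.p.*

$$\sum_{i\le k}\chi_i=\theta k+o(k)+O(\sqrt k\log N).\tag{7}$$

*Proof.* **Part 1: void steps are unlikely given the data.** We show that

$$\mathbb P[\text{step }k\text{ is void}\mid\mathcal G_{k-1}]\le2\varepsilon^{-D-1}k/N.\tag{8}$$

Condition on all degrees. An *outcome* lists the partners and the enrolment decisions in steps $1,\dots,k-1$. Suppose that, in an outcome $\omega$, the half-edge $h$ to be treated at step $k$ was the partner at step $i<k$. Step $i$ enrolled nobody, since $h$ is outgoing.

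Choose a non-seed unit that is not hit in $\omega$. There are at least $N/2$ of them. Form $\omega'$ by making the first half-edge of that unit the partner at step $i$, with no enrolment, and keeping all other partners and decisions.

The outcome $\omega'$ has the same void steps before $k$, the same recruits and the same $\xi_1,\dots,\xi_{k-1}$. It has the same half-edge $h$ at step $k$ and the same pairing probabilities. Decision probabilities change only at step $i$ and at the at most $D$ hits on the owner of $h$. Hence $\mathbb P[\omega']\ge\varepsilon^{D+1}\mathbb P[\omega]$.

The pair $(\omega',i)$ determines $\omega$ and the chosen unit. Summing over outcomes with given $\xi_1,\dots,\xi_{k-1}$, and then averaging over the degrees, proves (8).

**Part 2: hit probabilities.** Let $Q_m(k)$ count the unenrolled units hit exactly $m$ times after step $k$, and put $g_m=g^{(m)}(1)$. By (1), such a unit has on average $zg^{(m+1)}(z)/g^{(m)}(z)$ free half-edges. W.o.p. the total number of free half-edges is $N\mu(1+o(1))$, and $z=1+o(1)$. So w.o.p.

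$$\mathbb P[I_j(k)=1\mid\mathcal F_{k-1}]=\mathbb 1\{\text{step }k\text{ not void}\}\,(1+o(1))\,\frac{g_j\,Q_{j-1}(k-1)}{g_{j-1}N\mu}+O(N^{-A}).\tag{9}$$

Since $Q_0=N(1+o(1))$, (8) and (9) give $\mathbb P[I_1(k)=1\mid\mathcal G_{k-1}]=1+o(1)$. This proves (6) for $l=0$. It also gives $w_k(d)=\beta_1(k)+o(1)$ for every $d$.

**Part 3: coupon availability.** Let $l\ge1$, so that $w_k(d)=a_1+o(1)$. By Azuma's inequality, the number of degree-$d$ recruits up to step $k$ is

$$(a_1\nu_d+o(1))\sum_{i\le k}\chi_i+O(\sqrt k\log N).\tag{10}$$

Suppose that $m\le k$ non-seed turns have begun by step $k$, counting empty turns. These turns belong to the first $m$ recruits. By (10), $\nu_dm+o(k)+O(\sqrt k\log N)$ of these recruits have degree $d$.

The turn of such a recruit has $d-1$ steps. Its number of steps with $\chi=1$ has conditional mean $u_d+o(1)$, given the data at its start. The seeds' turns and the last turn contribute $O(1)$ steps. Applying Azuma's inequality over turns, we obtain

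$$k=\kappa m,\qquad \sum_{i\le k}\chi_i=m\sum_d\nu_du_d,$$

both up to errors $o(k)+O(\sqrt k\log N)$. This is (7).

**Part 4: the pools.** We show by induction on $m\le l$ that w.o.p.

$$Q_m(k)=Ng_mS_m\,x_k^m/m!+o(Ne_m).\tag{11}$$

The case $m=0$ is immediate. For $m\ge1$, the pool gains a unit when $I_m=1$ and nobody enrols. It loses a unit when $I_{m+1}=1$. By (9), Azuma's inequality and the induction hypothesis, the total gain is

$$\frac{g_mS_{m-1}}{(m-1)!\,\mu}\sum_{i\le k}x_i^{m-1}(1-\chi_ia_m)+o(Ne_m).$$

Here we have included the void steps in the sum. By Lemma 1, this costs $o(Ne_1)\,O(e_{m-1})=o(Ne_m)$.

By (7) and summation by parts, $\chi_i$ may be replaced by $\theta$. The gain is then the right side of (11). In particular $Q_m=O(Ne_m)$, so by (9) the total loss is $O(x_kNe_m)+O(\sqrt k\log N)=o(Ne_m)$. This proves (11).

**Part 5: conclusion.** By (8), (9) and (11),

$$\mathbb P[I_j(k)=1\mid\mathcal G_{k-1}]=\frac{g_jS_{j-1}x_k^{j-1}}{(j-1)!\,\mu}+o(e_{j-1}).$$

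By Lemma 1, the other factor of the integrand in (5) is w.o.p. $(-x_k)^{l+1-j}/g_j+o(e_{l+1-j})$. Multiplying the two gives (6). ∎

In a stationary survey $a_jS_{j-1}=t_j/\theta$. So (5) and (6) give, w.o.p.,

$$\Delta^lw_k(1)=\theta^{-1}x_k^l\,\Delta^lt_1+o(e_l),\qquad 0\le l<D.\tag{12}$$

## Appendix C. Proofs for Section 4

**Proof of Theorem 2(i).** By Doob's inequality, outside an event of arbitrarily small probability, all partial sums of $\mathbb 1\{\xi_k=d\}-\chi_k\nu_dw_k(d)$ are $O(\sqrt n)$. We work where this bound, (7) and (12) hold and the survey is complete. The rest of the argument is deterministic.

Suppose that, along a subsequence, some $N'\in\mathcal M_N$ satisfies (3) with some $p'\in\mathcal P$. Put

$$N_*=\min(N,N')\ge n,\qquad V=\min(n/2,\ N_*/\log N_*),\qquad f=V/(N_*\mu).$$

Then $f\to0$ and $Vf^{b-1}/\sqrt n\to\infty$. Pass to a further subsequence on which $N_*/N\to\lambda$ and $N_*/N'\to\lambda'$. We will show that $K=\lambda/\lambda'\in[0,\infty]$ belongs to $R_b$, which is a contradiction.

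*The data.* Fix $0\le y_0<y_1\le1$, and let $I=(y_0V,y_1V]$ and $W_d=X_d(I)/\nu_d$. A complete survey has at least $n-s$ steps, and a recruit's volume differs from its step index by at most $D$. Summing (12) with the help of (7) gives, for $l<D$,

$$\Delta^lW_1=Vf^l\Big\{\lambda^l\,\Delta^lt_1\int_{y_0}^{y_1}y^l\,dy+o(1)\Big\}+O(\sqrt n).\tag{13}$$

For $l<b$, the last term is $o(Vf^l)$.

*The constraints.* Put $r_d=p_d/p_d'$, $W'_d=r_dW_d$ and $\bar x=\bar x(y_1V)$. The volume $y_1V$ is admissible for large $N$. The identity $d\binom jd=j\binom{j-1}{d-1}$ gives $H_j(I)=(j/\mu)(\bar x+\Delta)^{j-1}W'_1$. So (3) reads

$$-O(\sqrt n)\le(\bar x+\Delta)^lW'_1\le\frac{N'\mu\,\bar x^{l+1}}{l+1}+O(\sqrt n),\qquad l<D.\tag{14}$$

Moreover, $\bar x=f\{\lambda'y_1\mu/\mu'+o(1)\}$ and $N'\mu\bar x=V\{y_1\mu/\mu'+o(1)\}$. Expanding $\Delta^l=\{(\bar x+\Delta)-\bar x\}^l$, we obtain

$$|\Delta^lW'_1|\le\{c_1y_1^{l+1}+o(1)\}Vf^l+O(\sqrt n),\tag{15}$$

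where $c_1$ does not depend on the window.

*The candidate degree law is close to $p$.* Take $I=(0,V]$. By (13) and (15), all differences of $W$ and $W'$ of positive order are $o(V)$. Hence $W_d=t_1V+o(V)$ and $W_d'=W_1'+o(V)$, so $r_d=r_1+o(1)$. As $p$ and $p'$ both sum to one, $r_d\to1$ and $\mu'\to\mu$.

We next show by induction that $\Delta^lr_1=o(f^l)$ for $1\le l<b$. The discrete Leibniz rule is

$$\Delta^lW'_1=\sum_{i=0}^l\binom li\,\Delta^ir_1\;\Delta^{l-i}W_{1+i}.\tag{16}$$

By (13), $\Delta^{l-i}W_{1+i}=O(Vf^{l-i})$. So the terms with $0<i<l$ are $o(Vf^l)$ by the induction hypothesis.

On the window $(0,y_1V]$ we have $W_{1+l}=\{t_1y_1+o(1)\}V$. Then (13), (15) and (16) give $\limsup|\Delta^lr_1|/f^l\le c_2y_1^l$, with $c_2$ free of $y_1$. Letting $y_1\downarrow0$ completes the induction. By (16), we now have $\Delta^lW'_1=\Delta^lW_1+o(Vf^l)$ for all $l<b$ and every fixed window.

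*The limit.* Take $y_1=1$, divide (14) by $Vf^l$ and use (13). For $l<b$,

$$0\le\int_{y_0}^1(\lambda'+\lambda y\Delta)^lt_1\,dy\le\frac{\lambda'^{\,l}}{l+1}.$$

Divide the left inequality by $1-y_0$ and let $y_0\uparrow1$. Put $y_0=0$ in the right inequality and integrate. This gives

$$(\lambda'+\lambda\Delta)^lt_1\ge0,\qquad\sum_{i=0}^l\lambda'^{\,l-i}(\lambda'+\lambda\Delta)^it_1\le\lambda'^{\,l}.$$

If $\lambda'>0$, these say that $t_{l+1}(K)\ge0$ and $\sum_{j\le l+1}t_j(K)\le1$. If $\lambda'=0$, then $\lambda=1$, and they say that $\Delta^lt_1=0$ for $1\le l<b$. In both cases $K\in R_b$. ∎

**Proof of Theorem 2(ii).** Primes refer to the population of size $N'$. We have $x_k=(K+o(1))x_k'$ and $N^{-1/2}=O(N'^{-1/2})$. So (12) gives a deterministic sequence $\delta_N\to0$ such that, w.o.p. under the true law,

$$\big|\Delta^lw_k(1)-\theta^{-1}K^lx_k'^{\,l}\,\Delta^lt_1\big|\le\delta_Ne'_l\qquad\text{for all }k\text{ and all }l<D.\tag{17}$$

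*The target.* Regard $w_k$ as a function of the past data. Let $\tilde w_k=w_k$ if (17) holds at step $k$. Otherwise let $\tilde w_k$ be the function on $\{1,\dots,D\}$ whose differences make the left side of (17) zero.

Let $\tilde{\mathbb P}$ be the law generated by the predictive probabilities $\chi_k\nu_d\tilde w_k(d)$. It is within $o(1)$ of the true law in total variation. The function $\tilde w_k$ always satisfies (17), so $\tilde w_k(d)=a_1+o(1)$. Hence, when $\chi_k=1$, every value of $\xi_k$ has conditional probability bounded below under $\tilde{\mathbb P}$.

*The behaviour.* Define

$$a'_j=\frac{t_j(K)}{\theta\{1-\sum_{i<j}t_i(K)\}}\quad(j\le b),\qquad a'_j=\tfrac12\quad(j>b).$$

Since $K\in R_b^\circ$, all $a_j'$ lie in $(\varepsilon,1-\varepsilon)$ for some $\varepsilon>0$. As $a_1'=a_1$, the value of $\theta$ is unchanged. Thus $\theta a'_jS'_{j-1}=t_j(K)$ for $j\le b$.

We define a sequential rule by recursion on $k$. The rule at earlier steps determines the coefficients $A'_{lj}(k)$. Take $l=0,\dots,b-1$ in order. If $x_k'^{\,l}\ge N'^{-1/2}$, choose $\beta_{l+1}(k)$ to solve

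$$\sum_{j=1}^{l+1}\beta_j(k)A'_{lj}(k)=\Delta^l\tilde w_k(1),\tag{18}$$

provided that there is a unique solution and that it lies in $[\varepsilon,1-\varepsilon]$. In every other case, and for every $j>b$, put $\beta_j(k)=a_j'$.

We claim that, w.o.p. under the resulting law $\mathbb P'$, (18) is solved whenever it is attempted and $\beta_j(k)=a'_j+o(1)$ for all $j$ and $k$. Suppose that this holds for $j\le l$, which is vacuous for $l=0$. Lemma 2 then applies at level $l$.

If $x_k'^{\,l}\ge N'^{-1/2}$, then $e'_l\le2x_k'^{\,l}$. Multiplying (18) by $\theta/x_k'^{\,l}$ and using (6) and (17), we get

$$\sum_{j=1}^{l}\binom l{j-1}(-1)^{l+1-j}t_j(K)+\theta\{S_l'+o(1)\}\,\beta_{l+1}(k)=K^l\Delta^lt_1+o(1).$$

By the definition of $t_j(K)$, the $l$th difference of $j\mapsto t_j(K)$ at $j=1$ is $K^l\Delta^lt_1$. Since $S'_l>0$, the solution is

$$\beta_{l+1}(k)=t_{l+1}(K)/(\theta S'_l)+o(1)=a'_{l+1}+o(1).$$

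It lies in the permitted range for large $N$, which proves the claim.

*The distance.* Lemma 2 now applies at every level $l<D$, so $\Delta^lw'_k(1)=O(e_l')$. The same bound holds for $\tilde w_k$ by (17). By (18), the two differences are equal when $l<b$ and $x_k'^{\,l}\ge N'^{-1/2}$. Newton's formula $w(d)=\sum_l\binom{d-1}l\Delta^lw(1)$ therefore gives, w.o.p.,

$$\max_d|w'_k(d)-\tilde w_k(d)|=O\big(N'^{-1/2}+(n/N')^b\,\mathbb 1\{b<D\}\big).$$

The seed degrees have the same law under $\mathbb P'$ and $\tilde{\mathbb P}$, and steps with $\chi_k=0$ are identical. At the other steps, bound the conditional Kullback–Leibler divergence by the $\chi^2$ divergence. This is uniformly bounded, even on the exceptional event. The chain rule gives

$$\mathrm{KL}(\mathbb P'\,\|\,\tilde{\mathbb P})=O\Big(\frac n{N'}+\frac{n^{2b+1}}{N'^{\,2b}}\,\mathbb 1\{b<D\}\Big)+o(1)\to0.$$

Pinsker's inequality completes the proof. ∎

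**Proof of Corollary 1.** Here $t_j=\bar q(1-\bar q)^{j-1}$, so $t_j(K)=\bar q(1-\bar qK)^{j-1}$. Nonnegativity is equivalent to $K\le1/\bar q$.

On this range, $\sum_{j\le b}t_j(K)$ is strictly decreasing. It equals $b\bar q$ at $K=0$ and $\{1-(1-\bar qK)^b\}/K$ for $K>0$. So it is at most one exactly when $K$ is at least the largest root in $[0,1]$ of $1-K=(1-\bar qK)^b$. That root is $K_b$. This gives $R_b$, and also the claim for $\theta=1$.

Finally, $t_j(K)/\{1-\sum_{i<j}t_i(K)\}$ is nonincreasing in $K\in[0,1/\bar q)$ where its denominator is positive. At $K=1$ it equals $\bar q<\theta$. At $K=0$ it equals $\bar q/\{1-(j-1)\bar q\}$, which is below $\theta$ when $q+(j-1)\bar q<1$. ∎

**Proof of Corollary 2.** We have $r<1/q<\kappa\le D-1$ and $t_j(0)=q$. Thus $0\notin R_{r+1}$ and $0\in R_r^\circ$. Apply Theorem 2(i) with $b=r+1$ and Theorem 2(ii) with $b=r$. ∎

**Proof of Remark 1.** Put $m=\bar q\kappa$. By (7) and (10), a recruit enrolled at step $k=O(V)$ now has volume $mk+o(V)$. Repeat the proof of Theorem 2(i) with $b=2$ and windows $(my_0V,my_1V]$.

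Equation (13) is unchanged, $\lambda'$ is replaced by $m\lambda'$ in $\bar x$, and (15) holds with a larger constant. The left inequality for $l=1$ then gives $m\lambda'-\bar q\lambda\ge0$, that is, $K\le\kappa$. ∎

## Appendix D. Proof of Theorem 3

Take any sequence of behaviours and work on the event that the survey is complete. Let $z_i$ be the value of $z$ when recruit $i$ enrols. By Lemma 1, all but $o_P(n)$ recruits have $B_i=1$, and $1-z_i=v_i/(N\mu)+o_P(n/N)$ uniformly in $i$.

By (1), a recruit with $B_i=1$ has degree one with conditional probability $p_1/g'(z_i)$. It has degree two with conditional probability $2p_2z_i/g'(z_i)$. A recruit with $B_i\ge2$ enters neither count in $T_{\mathcal B}$.

Each count is within $O_P(\sqrt n)$ of the sum of its conditional probabilities, and these sums have order $n$. Hence

$$T_{\mathcal B}=\frac{2p_2}{p_1}\,\bar z_{\mathcal B}\,\{1+O_P(n^{-1/2})\},$$

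where $\bar z_{\mathcal B}$ is the mean of the $z_i$ in the block with weights $\mathbb 1\{B_i=1\}/g'(z_i)$. All but $o_P(n)$ of these weights are $1/\mu+o_P(1)$. So $1-\bar z_{\mathcal B}=\bar v_{\mathcal B}/(N\mu)+o_P(n/N)$. Since $n^{-1/2}=o(n/N)$,

$$\log(T_{\mathcal E}/T_{\mathcal L})=\frac{\bar v_{\mathcal L}-\bar v_{\mathcal E}}{N\mu}+o_P(n/N).$$

Each recruit uses a different outgoing half-edge of an activated participant, so the $i$th participant has $i-s\le v_i\le Di$. Therefore $\bar v_{\mathcal L}-\bar v_{\mathcal E}\ge n/4$ for large $n$.

Finally, by (1), the conditional mean of $1/d_i$ when $B_i=1$ is $g(z_i)/\{z_ig'(z_i)\}=1/\mu+o_P(1)$. So $\hat\mu\to\mu$ in probability, and hence $\hat N/N\to1$ in probability. The sequence of behaviours was arbitrary, so the convergence is uniform. ∎

## References

Baek, J., Farias, V. F., Georgescu, A., Levi, R., Peng, T., Sinha, D., Wilde, J. and Zheng, A. (2021). The limits to learning a diffusion model. arXiv:2006.06373.

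Barbour, A. D. and Utev, S. (2004). Approximating the Reed–Frost epidemic process. *Stochastic Processes and their Applications* 113, 173–197.

Berchenko, Y., Rosenblatt, J. D. and Frost, S. D. W. (2017). Modeling and analyzing respondent-driven sampling as a counting process. *Biometrics* 73, 1189–1198.

Crawford, F. W., Aronow, P. M., Zeng, L. and Li, J. (2018). Identification of homophily and preferential recruitment in respondent-driven sampling. *American Journal of Epidemiology* 187, 153–160.

Crawford, F. W., Wu, J. and Heimer, R. (2018). Hidden population size estimation from respondent-driven sampling: a network approach. *Journal of the American Statistical Association* 113, 755–766.

Handcock, M. S., Gile, K. J. and Mar, C. M. (2014). Estimating hidden population size using respondent-driven sampling data. *Electronic Journal of Statistics* 8, 1491–1521.

Heckathorn, D. D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44, 174–199.

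Janson, S. and Luczak, M. J. (2009). A new approach to the giant component problem. *Random Structures & Algorithms* 34, 197–216.

Khan, B., Lee, H.-W., Fellows, I. and Dombrowski, K. (2018). One-step estimation of networked population size: respondent-driven capture-recapture with anonymity. arXiv:1710.03953.

Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59, 1123–1130.

Malmros, J., Liljeros, F. and Britton, T. (2016). Respondent-driven sampling and an unusual epidemic. *Journal of Applied Probability* 53, 518–530.

Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. *Annals of Statistics* 35, 917–930.

McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms* 11, 52–67.

Sun, J., Van Baelen, L., Plettinckx, E. and Crawford, F. W. (2020). Dependence-robust confidence intervals for capture-recapture surveys. arXiv:2008.00127.

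Tomas, A. and Gile, K. J. (2011). The effect of differential recruitment, non-response and non-recruitment on estimators for respondent-driven sampling. *Electronic Journal of Statistics* 5, 899–934.

Yauck, M., Moodie, E. E. M., Fourmigue, A., Dvorakova, M., Lambert, G., Grace, D. and Cox, J. (2024). Estimating hidden population size from a single respondent-driven sampling survey. arXiv:2403.04564.
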